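# Adaptive Combinatorial Maximization: Beyond the Average Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian adaptive combinatorial maximization with arbitrarily correlated states. Weitzman and Sabato (2024) bounded the average cost of reaching a target utility $Q$, for utilities that need not be adaptive submodular and policies that need not be greedy. We give a guarantee for the whole upper tail of this cost. Let $q=Q/\eta$, where $\eta$ is the gap below the target value. For the greedy policy and an adaptive submodular utility, we obtain an approximation factor of $(1+o(1))\ln q+p$ for the $L_p$ norm of the cost, and of $(1+o(1))\ln q+\ln(1/\delta)$ for the mean of the costliest $\delta$-fraction of runs. The bounds hold for all $p$ and $\delta$ at once, and we show that they are asymptotically tight for greedy policies. The best previous factor for the $L_p$ norm was $(p+1)^{1+1/p}(1+\ln q)$, under stronger assumptions. We also sharpen the two average-case theorems of Weitzman and Sabato, obtaining the exact form of their utility guarantee for submodular functions.

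**Keywords:** adaptive submodularity, minimum cost coverage, moments, conditional value at risk

## 1. Introduction

Many learning tasks consist of paying for observations one at a time, with each choice informed by the earlier answers. In active learning, one pays for labels until the correct classifier is identified. Golovin and Krause (2011) modeled such tasks by a set of elements with hidden states, a prior over the states, and a utility function. One may then seek a high utility within a budget, or a low cost for reaching a target utility $Q$. The second objective is called minimum cost coverage.

The first guarantees concerned greedy policies and adaptive submodular utilities. Fujii and Sakaue (2019) relaxed the condition on the utility through the adaptive submodularity ratio. Weitzman and Sabato (2024) also relaxed the condition on the policy, through the maximal gain ratio, and proved guarantees for both objectives.

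Their coverage guarantee concerns the average cost, which says little about expensive runs. For higher moments, the best known result is due to Al-Thani, Cui and Nagarajan (2022). They showed that the greedy policy approximates the $L_p$ norm of the cost within roughly the *product* of $p$ and $\ln q$, where $q$ is the target value divided by the gap below it.

We show that the correct factor is the *sum* of $p$ and $\ln q$, with no independence assumption on the prior. Our contributions are:

- A single inequality that bounds every upper tail average and every moment of the coverage cost. It allows nearly submodular utilities and policies that are not approximately greedy.
- A sharper version for strongly adaptive monotone utilities, which improves the bound of Al-Thani et al. for every $p\ge1$ and $q>1$.
- Matching lower bounds for the greedy policy, uniform over all moments and tail levels.
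- Improvements to both average-case theorems of Weitzman and Sabato, in terms of their own policy parameter.

| | Nearly submodular utility | Beyond approximate greedy | Factor for the $L_p$ norm | Factor for the worst $\delta$-fraction |
|---|---|---|---|---|
| Esfandiari et al. (2021) | ✗ | ✗ | only $p=1$ | only $\delta=1$ |
| Al-Thani et al. (2022) | ✗ | ✗ | $(p+1)^{1+1/p}(1+\ln q)$ | only $\delta=1$ |
| Weitzman and Sabato (2024) | ✓ | ✓ | only $p=1$ | only $\delta=1$ |
| **Theorem 1** | ✓ | ✓ | $\ln q+p+O(\ln\ln q)$ | $\ln(q/\delta)+O(\ln\ln q)$ |
| **Theorem 2** | ✓ | ✗ | $\ln q+p+4$ | $\ln(q/\delta)+4$ |

*Table 1: Coverage guarantees. Factors are shown for a greedy policy and an adaptive submodular utility. The second and last rows require a stronger form of monotonicity.*

**Paper structure.** Section 2 discusses further related work and Section 3 gives the background. Section 4 states the results. Section 5 introduces the policy parameter that we use, Section 6 gives the lower bounds, and Section 7 concludes. The upper bounds are proved in Appendices A and B.

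## 2. Related Work

For deterministic submodular cover, the greedy algorithm has factor $1+\ln q$ (Wolsey, 1982). The leading term cannot be improved in polynomial time unless P = NP (Dinur and Steurer, 2014). Hellerstein, Kletenik and Parthasarathy (2021) obtained the same factor for the average cost with independent states. Harris and Nagarajan (2024) showed that it fails with correlated states, by an instance with $q=1$ and ratio $1.3$. Worst-case cost was studied by Golovin and Krause (2011) and by Yuan and Tang (2022).

Our proofs use several earlier ideas. Dividing each gain by the remaining utility, and comparing with a truncated optimal policy, are central to Im, Nagarajan and van der Zwaan (2016) and to Al-Thani et al. (2022). Stopping a policy at a gain threshold comes from Esfandiari, Karbasi and Mirrokni (2021). Lemma 10 is in the spirit of the Garsia–Neveu lemma on increasing processes (Garsia, 1973), and inequality (8) is a form of the maximal inequality of Blackwell and Dubins (1963). The deterministic parts of our examples adapt the standard rows-and-columns instance for greedy covering (see Hochbaum and Pathria, 1998).

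## 3. Preliminaries

### 3.1 Definitions and Notation

Let $V$ and $Y$ be finite sets of elements and states. A realization $\phi:V\to Y$ is drawn from a known prior. A partial realization $\psi$ records the states of a subset $\mathrm{dom}(\psi)\subseteq V$. Conditioning on $\psi$ means conditioning on $\phi$ agreeing with it. We consider only realizations and partial realizations of positive probability.

A policy $\pi$, which may be randomized, selects distinct elements one by one and sees their states. Let $E(\pi,\phi)$ be the set it selects. Its *height* is the largest possible size of this set. Each element has a cost $c(v)>0$. The utility is a function $f(S,\phi)\ge0$ of the selected set and the realization. We write $f_{\rm avg}(\pi)$ and $c_{\rm avg}(\pi)$ for the expected utility and cost. The expected marginal gain of an element is
$$\Delta(v\mid\psi)=\mathbb E[f(\mathrm{dom}(\psi)\cup\{v\},\phi)-f(\mathrm{dom}(\psi),\phi)\mid\psi].$$
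For a policy $\pi'$, define $\Delta(\pi'\mid\psi)$ in the same way, with $E(\pi',\phi)$ in place of $\{v\}$.

For a bounded random variable $Z\ge0$, let $\|Z\|_p=(\mathbb EZ^p)^{1/p}$. Let $Z^\downarrow(v)$ be the length of $\{u\ge0:\mathbb P[Z>u]>v\}$, which is the decreasing quantile function of $Z$. For $\delta\in(0,1]$, the *conditional value at risk* is the mean of the largest $\delta$-fraction of outcomes (Rockafellar and Uryasev, 2002):
$$\mathrm{CVaR}_\delta(Z)=\frac1\delta\int_0^\delta Z^\downarrow(v)\,dv=\int_0^\infty\min\Big(1,\frac{\mathbb P[Z>u]}\delta\Big)du=\min_{h\ge0}\Big(h+\frac{\mathbb E(Z-h)_+}{\delta}\Big).\tag{1}$$
It is nonincreasing in $\delta$. Like $\|\cdot\|_p$, it is monotone, positively homogeneous and subadditive in $Z$, and taking a conditional expectation of $Z$ does not increase it.

### 3.2 Properties of utility functions and policies

The utility is *adaptive monotone* if $\Delta(v\mid\psi)\ge0$ always. It is *strongly adaptive monotone* if $\mathbb E[f(\mathrm{dom}(\psi),\phi)\mid\psi]$ never decreases when $\psi$ is extended. It is *adaptive submodular* if extending $\psi$ never increases the gain of an unselected element.

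We compare a policy $\pi$ of height $n$ with a policy $\pi^*$ of height $k$. The two use independent random bits. Their random total costs are $C$ and $C^*$, and $c^*=\mathbb EC^*$. The *adaptive submodularity ratio* $\gamma$ is the largest number in $[0,1]$ such that
$$\gamma\,\Delta(\pi'\mid\psi)\le\sum_{v}\mathbb P[v\in E(\pi',\phi)\mid\psi]\,\Delta(v\mid\psi)\tag{2}$$
whenever $|\mathrm{dom}(\psi)|\le n$ and $\pi'$ has height at most $k$. We assume $\gamma>0$. Adaptive submodular utilities have $\gamma=1$.

The *greedy approximation ratio* $\alpha_\pi$ is the least $\alpha$ such that each selection of $\pi$ maximizes $\Delta(v\mid\psi)/c(v)$ up to a factor $\alpha$. The policy is greedy if $\alpha_\pi=1$.

The *maximal gain ratio* is defined for unit costs. For each integer $1\le i\le c_{\rm avg}(\pi)$, there is a threshold $\tau_i\ge0$ with the following property (Weitzman and Sabato, 2024, Section 5). Stopping $\pi$ once all gains fall below $\tau_i$, with one biased coin deciding whether equality also stops it, gives a policy $\pi_i$ of average cost $i$. The coins can be coupled so that $\pi_i$ extends $\pi_{i-1}$, where $\pi_0$ selects nothing. Let $u_i$ be the largest gain that can remain when $\pi_i$ stops, and let $\ell_i$ be the smallest gain of a selection that $\pi_i$ can make. Then $\beta_\pi$ is the least $\beta\geq 0$ with $u_i\le\beta\ell_i$ for all $i$.

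By the **coverage setting** we mean the following assumptions:

- $f$ is adaptive monotone and takes values in $[0,Q-\eta]\cup\{Q\}$, where $0<\eta\le Q$;
- $\pi^*$ always ends with utility $Q$;
- $\pi$ runs until its utility first equals $Q$, and then stops.

We put $q=Q/\eta$. The bound $f\le Q$ and stopping at $Q$ are also used in the proof of Weitzman and Sabato's coverage theorem.

### 3.3 Previous approximation guarantees

Extending Esfandiari et al. (2021), Weitzman and Sabato (2024) proved two theorems for unit costs. If $f$ is adaptive monotone and $\pi$ stops at a gain threshold with average cost $l$, then
$$f_{\rm avg}(\pi)\ge\Big(1-\exp\Big(-\frac{l}{\beta_\pi c^*/\gamma+1}\Big)\Big)f_{\rm avg}(\pi^*).\tag{3}$$
In the coverage setting,
$$c_{\rm avg}(\pi)\le\frac{\beta_\pi}{\gamma}\ln(nq)\,c^*+\ln(nq)+2.\tag{4}$$

Al-Thani et al. (2022, Theorem 1.6) allow general costs. They require $\pi$ to be greedy, and $f$ to be adaptive submodular and a monotone function of the observations alone. Such a utility is strongly adaptive monotone. They proved that for all $p\ge1$,
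$$\|C\|_p\le(p+1)^{1+1/p}(1+\ln q)\,\|C^*\|_p.\tag{5}$$
For the worst-case cost of the greedy policy, Golovin and Krause (2011) obtained the factor $1+\ln(q/\delta_0)$, where $\delta_0$ is the smallest prior probability.

## 4. Main results

The maximal gain ratio cannot control any moment above the first (Proposition 7). We therefore use a related parameter, the *pathwise gain ratio* $b_\pi$, defined in Section 5. It has the following properties:

- $b_\pi\le\alpha_\pi$, and for unit costs $\beta_\pi\le b_\pi$.
- $b_\pi$ can equal $1$ while $\alpha_\pi$ is arbitrarily large.

For $j\in\{1,2\}$, let $A_j$ be the unique solution larger than $2$ of $A=\ln q+j\ln A+2$. As $q\to\infty$,
$$A_j=\ln q+j\ln\ln q+2+o(1).$$
Our principal result is the following.

**Theorem 1.** *In the coverage setting, with any prior and any costs, let $\kappa=b_\pi/\gamma<\infty$ and $A=A_2$. For every $\delta\in(0,1]$,*
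$$\mathrm{CVaR}_\delta(C)\le\kappa\Big(A\cdot\mathrm{CVaR}_\delta(C^*)+\int_\delta^1\mathrm{CVaR}_v(C^*)\,\frac{dv}v\Big).\tag{6}$$
*Consequently, for every $\delta\in(0,1]$ and $p\ge1$,*
$$\mathrm{CVaR}_\delta(C)\le\kappa\Big(A+\ln\frac1\delta\Big)\mathrm{CVaR}_\delta(C^*),\qquad\|C\|_p\le\kappa(A+p)\|C^*\|_p.$$

Since $\pi^*$ is arbitrary, a single policy competes with the optimal policy for each $\delta$ and each $p$. Under strong monotonicity, the doubly logarithmic term can be removed.

**Theorem 2.** *In the coverage setting, suppose that $f$ is strongly adaptive monotone and $\alpha_\pi<\infty$. Then the conclusions of Theorem 1 hold with $\kappa=\alpha_\pi/\gamma$ and $A=\ln q+4$. In addition,*
$$\|C\|_p\le\kappa\big(\ln q+(p+1)^{1+1/p}\big)\|C^*\|_p.$$

Under the assumptions of (5) we have $\kappa=1$, so the last bound is strictly better than (5) whenever $q>1$. For example, the factor for the second moment drops from $27(1+\ln q)^2$ to $(\ln q+5.2)^2$. The factor $\ln(q/\delta)+4$ connects the average case, $\delta=1$, with the worst-case bound of Golovin and Krause at $\delta=\delta_0$.

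Neither the coefficient of $\ln q$ nor those of $p$ and $\ln(1/\delta)$ can be reduced.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $q_0$ such that the following holds for all $q\ge q_0$, $\delta\in(0,1]$ and $p\ge1$. There are unit-cost instances satisfying the assumptions of (5), with a greedy $\pi$, on which, respectively,*
$$\mathrm{CVaR}_\delta(C)\ge(1-\varepsilon)\ln(q/\delta)\,\mathrm{CVaR}_\delta(C^*)\qquad\text{and}\qquad\|C\|_p\ge(1-\varepsilon)(\ln q+p)\|C^*\|_p.$$

We also improve (3) and (4) while keeping the parameter $\beta_\pi$.

**Theorem 4.** *Assume unit costs and an adaptive monotone $f$. Let $1\le l\le c_{\rm avg}(\pi)$ be an integer, let $c^*>0$, and let $\beta>0$ satisfy $\beta\ge\beta_\pi$. Put $y=\gamma/(\beta c^*)$ and $w=\max(1+y,1/\beta)$. Then*
$$f_{\rm avg}(\pi)\ge\Big(1-\frac1{1+y\sum_{j=0}^{l-1}w^j}\Big)f_{\rm avg}(\pi^*).$$
*For all $\beta>0$ and all positive integers $l$ and $c^*$, equality holds on some instance with $\gamma=1$ and $\beta_\pi=\beta$.*

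The relative error here is always below that in (3). It is also at most $\beta^lc^*/\gamma$. Thus, for $\beta<1$, it decays at a rate that does not deteriorate as $c^*$ grows.

**Theorem 5.** *In the coverage setting with unit costs, for every $\beta>0$ with $\beta\ge\beta_\pi$,*
$$c_{\rm avg}(\pi)\le\frac\beta\gamma A_1c^*+\ln(nq)+2.$$

The coefficient of $c^*$ no longer depends on $n$. The bound improves (4) as soon as $n>e^2A_1$.

## 5. The Pathwise Gain Ratio

We work in the coverage setting, and scale $f$ so that $\eta=1$ and $Q=q$. Let $T$ be the number of selections of $\pi$, and let $\psi_t$ hold its first $t$ observations. Define the expected remaining utility and the best available gain per unit cost:
$$r_t=q-\mathbb E[f(\mathrm{dom}(\psi_t),\phi)\mid\psi_t],\qquad m_t=\max_v\frac{\Delta(v\mid\psi_t)}{c(v)}.$$
Then $1\le r_t\le q$ for $t<T$, and $r_T=0$. For $t<T$, let $g_t$ and $c_t$ be the expected marginal gain and the cost of the next selected element.

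**Definition (pathwise gain ratio).** $b_\pi$ is the least $b$ such that, in every run, each step $t<T$ has a *witness* $s\le t$ with
$$b\,\frac{g_t}{c_t}\ge m_s\max\Big(1,\frac{r_t}{r_s}\Big).$$

For a strongly adaptive monotone utility the maximum equals $1$. A selection then only has to compete with the best gain at *some* earlier or current step. If the utility is adaptive submodular, then $m_t$ is nonincreasing and $b_\pi=\alpha_\pi$.

**Proposition 6.** *We have $b_\pi\le\alpha_\pi$, and for unit costs $\beta_\pi\le b_\pi$. For every $K\ge1$ there is an instance with $b_\pi=1$ and $\alpha_\pi=K$.*

*Proof.* Taking $s=t$ gives the first inequality. If $\pi_i$ performs step $t$, then $m_s\ge\tau_i$ for all $s\le t$, so $\ell_i\ge\tau_i/b_\pi$. Also $u_i\le\tau_i$, which gives the second inequality.

For the example, take unit costs and the deterministic utility $f(S)=|S|+(K-1)\mathbf 1[v_1,v_3\in S]$ on three elements. Let $\pi$ select $v_1,v_2,v_3$ in this order. Step $0$ witnesses every step with $b=1$, while the second selection forces $\alpha_\pi=K$. ∎

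**Proposition 7.** *For every $p>1$, the ratio $\|C\|_p/\|C^*\|_p$ is unbounded over instances with $q=2$, $\gamma=1$ and $\beta_\pi<1$.*

*Proof.* Fix $N\ge3$. Let $f$ be the sum of the values of the selected elements, capped at $2$. Element $v_0$ has value $0$ with probability $1/(2N)$, and value $2$ otherwise. Two elements have value $1$, and $N$ elements have value $0$. Selecting the two elements of value $1$ gives $C^*=2$.

Let $\pi$ select $v_0$. If its value is $0$, let $\pi$ select the $N$ useless elements and then the other two. The average cost is below $2$, and $\pi_1$ selects only $v_0$. Hence $\beta_\pi=1/(2-1/N)<1$, while $\|C\|_p\ge N(2N)^{-1/p}\to\infty$. ∎

## 6. Tightness of the guarantees

This section proves Theorem 3. Our instances consist of *blocks* of elements, with states independent across blocks. Each block has a *factor* in $[0,1]$, which depends only on the observations in that block and never increases when observations are added. The utility is $q$ times one minus the product of the factors.

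The gain of an element is $q$ times the expected drop of its own factor, times the other factors. This has two consequences:

- The utility is adaptive submodular if, within each block, expected drops never increase when observations are added.
- A policy is greedy if it always selects an element with the largest expected *relative* drop of its own factor.

We may take $\eta=1$ provided every nonzero product of factors is at least $1/q$.

Both instances contain a deterministic *final block* with $k\ge2$ *exact* elements and $N$ *decoys*. After $i$ exact elements and $j$ decoys have been selected, its factor is $(1-i/k)(1-1/k)^j$. Its drops are nonincreasing. While $i=0$, every relative drop equals $1/k$. We will repeatedly use $(1-1/k)^{k-1}\ge1/e$.

**The tail average.** Let $k=\lceil\ln q\rceil$ and $N=\lfloor(k-1)\ln(q/k)\rfloor$, so that the nonzero values of the final factor are at least $1/q$. Add $N'=\lfloor(k-1)\ln(1/\delta)\rfloor$ blocks of one element each. Selecting such an element changes its factor from $1$ to $0$ with probability $1/k$, and otherwise leaves it at $1$.

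A greedy policy may select these $N'$ elements first, then the decoys, and then the exact elements. With probability $(1-1/k)^{N'}\ge\delta$, it pays
$$N'+N+k\ge(k-1)\ln\frac q{k\delta}.$$
The exact elements alone give $C^*=k$. The ratio of the conditional values at risk is therefore at least $(1-1/k)(\ln(q/\delta)-\ln k)$. This proves the first claim for large $q$, uniformly in $\delta$.

**The moments.** With $\delta=1$ the preceding instance is deterministic, and for large $q$ its ratio is at least $(1-\varepsilon/2)\ln q$. This proves the second claim when $p\le(\varepsilon/2)\ln q$. We may therefore fix a large integer $J$ depending on $\varepsilon$, and assume that both $p$ and $q$ are sufficiently large in terms of $J$.

*Construction.* Let
$$k=J^2,\qquad N=\lfloor(k-1)\ln(q/k^J)\rfloor,\qquad\xi=e^{-p/(2J^2)}.$$
Besides the final block, create blocks $j=1,\dots,J-1$. Block $j$ has $k_j=jJ$ exact elements and $N_j=\lfloor(k_j-1)p/(j+1)\rfloor$ *lotteries*.

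The block is *dead* with probability $(j/(j+1))^p$, and *live* otherwise. The state of each exact element tells which. In a live block, each lottery wins independently with probability $1/k_j$. In a dead block, all lotteries lose.

Let $\rho=0$ if a selected lottery of the block has won. Otherwise let $\rho=1-i/k_j$, where $i$ counts the selected exact elements with state "live". After $s$ selections in the block, its factor is $(1-\xi)^s\rho$.

Since $N_j\le Jp$, we have $(1-\xi)^{N_j+k_j}\to1$ as $p\to\infty$. As $k_j<k$, a nonzero factor of block $j$ is at least $1/k$ for large $p$. Every nonzero product is then at least $k^{-J}(1-1/k)^N\ge1/q$.

*Adaptive submodularity.* Let $\lambda$ be the posterior probability that block $j$ is live. If only losing lotteries have been observed in it, then
$$1-\lambda\le\frac{(1-\frac1{j+1})^p}{(1-1/k_j)^{N_j}}\le\exp\Big(-\frac p{j+1}-\frac p{2(j+1)^2}+\frac p{j+1}\Big)\le\xi.$$
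Any other observation makes $\lambda$ equal to $0$ or $1$. Thus further observations multiply $\lambda$ by at most $1/(1-\xi)$.

Let $d$ be the expected drop of $\rho$ caused by an unselected element. After a win, $d=0$. Otherwise $d=\lambda/k_j$ for an exact element and $d=\lambda\rho/k_j$ for a lottery. So further observations also multiply $d$ by at most $1/(1-\xi)$.

The expected drop of the factor is $(1-\xi)^s(\xi\rho+(1-\xi)d)$. After one or more further observations in the block, it is at most $(1-\xi)^{s+1}(\xi\rho+d)$, which is no larger. Hence the utility is adaptive submodular.

*The greedy cost.* While only losing lotteries have been observed in block $j$, all its remaining elements have the same relative drop, $\xi+(1-\xi)\lambda/k_j$. This is within $2\xi$ of $1/k_j$. Once the block is known to be dead, the relative drop is $\xi$.

Let $\pi$ be greedy, breaking ties in favor of lotteries and decoys. Suppose all $J-1$ blocks are dead, which has probability $J^{-p}$. Since $1/k_1>\dots>1/k_{J-1}>1/k$ and $\xi$ is small, $\pi$ goes through the blocks in order. In each it selects every lottery and one exact element, and afterwards it selects all the decoys. Therefore
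$$\|C\|_p\ge\frac1J\Big(N+\sum_{j<J}N_j\Big),\qquad\sum_{j<J}N_j\ge p\big(J(J-1)-(J+1)\ln J\big)-J.$$
The second inequality uses $(k_j-1)/(j+1)=J-(J+1)/(j+1)$.

*The competitor.* Let $\pi^*$ test one exact element in each block, in order, until it finds a live block. It then selects the remaining exact elements of that block. The final block counts as a live block with index $J$. Block $j$ is reached with probability $j^{-p}$, and ending there costs at most $j(J+1)$. Hence $\|C^*\|_p\le J^{1/p}(J+1)$.

Combining the two estimates,
$$\frac{\|C\|_p}{\|C^*\|_p}\ge J^{-1/p}\big(a_J(p+\ln q)-O_J(1)\big),\qquad a_J=\frac{J-1}{J+1}-\frac{\ln J}J.$$
Choose $J$ with $a_J>1-\varepsilon/2$. For large $p$ and $q$, the right side is at least $(1-\varepsilon)(p+\ln q)$. ∎

## 7. Conclusion

For minimum cost coverage with correlated states, replacing the average cost by a risk-averse objective changes the greedy approximation factor additively. The added term is $p$ for the $L_p$ norm and $\ln(1/\delta)$ for the conditional value at risk, and both are asymptotically tight.

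Two questions remain open. We do not know whether the $\ln\ln q$ term in Theorem 1 is necessary. Also, Theorem 3 concerns greedy policies, so an efficient policy that knows $p$ or $\delta$ might avoid the added term.

## References

- H. Al-Thani, Y. Cui and V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351, 2022. Journal version: *Mathematics of Operations Research*, doi:10.1287/moor.2024.0548.
- D. Blackwell and L. Dubins. A converse to the dominated convergence theorem. *Illinois Journal of Mathematics*, 1963.
- I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.
- H. Esfandiari, A. Karbasi and V. Mirrokni. Adaptivity in adaptive submodularity. *COLT*, 2021.
- K. Fujii and S. Sakaue. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. *ICML*, 2019.
- A. Garsia. *Martingale Inequalities*. Benjamin, 1973.
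- D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.
- G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.
- B. Harris and V. Nagarajan. Lower bound on the greedy approximation ratio for adaptive submodular cover. arXiv:2405.14995, 2024.
- L. Hellerstein, D. Kletenik and S. Parthasarathy. A tight bound for stochastic submodular cover. *JAIR*, 2021.
- D. Hochbaum and A. Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Research Logistics*, 1998.
- S. Im, V. Nagarajan and R. van der Zwaan. Minimum latency submodular cover. *ACM Transactions on Algorithms*, 2016.
- R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 2002.
- S. Weitzman and S. Sabato. Adaptive combinatorial maximization: Beyond approximate greedy policies. *ALT*, 2024. arXiv:2404.01930.
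- L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.
- J. Yuan and S. Tang. Worst-case adaptive submodular cover. arXiv:2210.13694, 2022.

## Appendix A. Proving the tail and moment guarantees

We keep the notation and scaling of Section 5. Let $\mathcal F_t$ be generated by all the random bits of $\pi$ and its first $\min(t,T)$ observations. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. Given $\mathcal F_t$, the realization follows the posterior given $\psi_t$. In particular,
$$\mathbb E_t\,r_{t+1}=r_t-g_t\qquad(t<T).$$
The "first step" with a given property is taken to be $T$ if no step $t<T$ has it. For a bounded $W\ge0$, define
$$W^\sharp(\delta)=\int_\delta^1W^\downarrow(v)\,\frac{dv}v.$$

### A.1 Four lemmas

The first lemma compares the current state of $\pi$ with a truncation of $\pi^*$.

**Lemma 8.** *For $t<T$ and $a\ge0$,*
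$$r_t\le\frac{m_t}\gamma\,\mathbb E_t\min(C^*,a)+q\,\mathbb P_t[C^*>a].$$
*If $f$ is strongly adaptive monotone, the coefficient $q$ may be replaced by $r_t$.*

*Proof.* We first check that extra selections cannot undo coverage. Let $\psi^*$ be a possible final observation of $\pi^*$. Then $f(\mathrm{dom}(\psi^*),\phi)=q$ for every $\phi$ consistent with $\psi^*$. For a fixed $S\supseteq\mathrm{dom}(\psi^*)$, adding elements one at a time and using adaptive monotonicity gives $\mathbb E[f(S,\phi)\mid\psi^*]\ge q$. Since $f\le q$, it follows that $f(S,\phi)=q$ for all such $S$ and $\phi$.

Let $\pi'$ be $\pi^*$, stopped just before its cost would exceed $a$. Its cost is at most $\min(C^*,a)$, so (2) gives
$$\Delta(\pi'\mid\psi_t)\le\frac{m_t}\gamma\,\mathbb E_t\min(C^*,a).$$
The quantity $r_t-\Delta(\pi'\mid\psi_t)$ is the expected remaining utility after the selections of $\pi'$ are added to $\psi_t$. Condition on the random bits and on the observations of both policies. The expected remaining utility is then zero if $C^*\le a$, by the previous paragraph. Otherwise it is at most $q$, and at most $r_t$ under strong monotonicity. ∎

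Taking $a$ large shows that $m_t>0$ for $t<T$. The next lemma will let us integrate Lemma 8 over all truncation levels.

**Lemma 9.** *Let $B\ge1$ and $A>2$ satisfy $A=\ln(AB)+2$. Define*
$$H(z)=\frac A{A-1}\Big(\big(\min(z,B)-1/A\big)_++B\,\mathbf 1[z>B]\Big).$$
*Then $\int_0^\infty H(z)z^{-2}dz=A$. If $Z\ge0$ and $1\le r\le\mathbb E\min(Z,B)+B\,\mathbb P[Z>B]$, then $r\le\mathbb EH(Z)$.*

*Proof.* The integral equals $\frac A{A-1}(\ln(AB)+1)=A$. For the second claim,
$$(1-1/A)\,r\le r-1/A\le(1-1/A)\,\mathbb EH(Z).\qquad∎$$

The third lemma bounds the tail of a sum with increasing random weights. The weights may be arbitrarily correlated with the summands.

**Lemma 10.** *Let $B\ge1$. Let $\hat r_t\in[0,B]$ and $y_t\ge0$ be adapted processes with*
$$\mathbb E_t\hat r_{t+1}\le\hat r_t-y_t\max(1,\hat r_t)\qquad(t<T).$$
*Let $W_t\ge0$ be bounded, adapted and nondecreasing, and let $W=W_{T-1}$, with $W=0$ if $T=0$. Then*
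$$\mathrm{CVaR}_\delta\Big(\sum_{t<T}W_ty_t\Big)\le(1+\ln B)\,\mathrm{CVaR}_\delta(W)+W^\sharp(\delta).$$

*Proof.* Define $\Psi(r,\lambda)=re^\lambda$ for $\lambda\le0$, and $\Psi(r,\lambda)=r+\lambda$ for $\lambda\ge0$. This function is continuous, and it is affine and increasing in $r$. For $r\ge0$ it is at least $\lambda_+$.

For $r\ge0$, the map $y\mapsto\Psi(r-y\max(1,r),\lambda+y)$ is nonincreasing on $y\ge0$. Indeed, its derivative is $(r-(1+y)\max(1,r))e^{\lambda+y}$ in the first regime and $1-\max(1,r)$ in the second.

Fix $u,h\ge0$. Let $\sigma$ be the first step with $W_t>u$, and put
$$\Lambda_u=\sum_{\sigma\le t<T}y_t,\qquad P_u=\mathbb P[W>u]=\mathbb P[\sigma<T].$$
By the properties above, $\Psi(\hat r_t,\sum_{\sigma\le s<t}y_s-h)$ is a supermartingale from time $\sigma$ to time $T$. Hence
$$\mathbb E(\Lambda_u-h)_+\le P_uBe^{-h}.$$
If $P_u\ge\delta$, use the last formula in (1) with $h=\ln(BP_u/\delta)$. If $P_u<\delta$, take $h=\ln B$ to get $\mathbb E\Lambda_u\le(1+\ln B)P_u$, and use $\mathrm{CVaR}_\delta(\Lambda_u)\le\mathbb E\Lambda_u/\delta$. In both cases,
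$$\mathrm{CVaR}_\delta(\Lambda_u)\le(1+\ln B)\min(1,P_u/\delta)+\int_\delta^1\mathbf 1[P_u>v]\,\frac{dv}v.$$
Since $\sum_{t<T}W_ty_t=\int_0^\infty\Lambda_u\,du$, subadditivity and integration over $u$ give the claim. ∎

The last lemma converts tail averages into moments.

**Lemma 11.** *Let $Z,W\ge0$ be bounded and let $A\ge0$.*

*(a) $\int_\delta^1\mathrm{CVaR}_v(W)\,dv/v\le\mathrm{CVaR}_\delta(W)+W^\sharp(\delta)$.*

*(b) If $\mathrm{CVaR}_\delta(Z)\le(A+1)\mathrm{CVaR}_\delta(W)+W^\sharp(\delta)$ for all $\delta$, then $\|Z\|_p\le(A+p)\|W\|_p$ for all $p\ge1$.*

*Proof.* Let
$$I=\int_0^1\frac{W^\downarrow(v)}{\max(v,\delta)}\,dv=\mathrm{CVaR}_\delta(W)+W^\sharp(\delta).$$
By Fubini's theorem, the left side of (a) equals $I-\mathbb EW$, which proves (a).

Fubini's theorem also gives $\frac1\delta\int_0^\delta W^\sharp=I$. So the hypothesis of (b) says that $\int_0^\delta Z^\downarrow\le\int_0^\delta(AW^\downarrow+W^\sharp)$ for every $\delta$. Both integrands are nonnegative and nonincreasing. The majorization inequality then gives $\|Z\|_p\le\|AW^\downarrow+W^\sharp\|_{L_p(0,1)}$. Hardy's inequality states that $\|W^\sharp\|_{L_p(0,1)}\le p\|W\|_p$ (for both, see Hardy, Littlewood and Pólya, 1952). The triangle inequality finishes the proof. ∎

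### A.2 Proof of Theorem 1

Define
$$X=\kappa C^*,\qquad\theta_t=b_\pi/m_t,\qquad M_t=r_t\theta_t,\qquad x_t=g_t/r_t.$$
Thus $M_t$ is the cost of finishing at the price $\theta_t$ per unit of utility. Let $\bar M_t=\max_{s\le t}M_s$ and $\bar M=\bar M_{T-1}$, with $\bar M=0$ if $T=0$. Applying Lemma 8 at level $a/\kappa$ and multiplying by $\theta_t$ gives
$$M_t\le\mathbb E_t\min(X,a)+q\theta_t\,\mathbb P_t[X>a]\qquad(a\ge0).\tag{7}$$
In particular, $M_t\le\mathbb E_tX$. If $\mathbb P[\bar M>u]>v$, then stopping at the first step with $M_t>u$ shows that $u\le\mathbb E[X\mid\bar M>u]\le\mathrm{CVaR}_v(X)$. Therefore
$$\bar M^\downarrow(v)\le\mathrm{CVaR}_v(X).\tag{8}$$

We will split the cost into two parts. Lemma 10 controls the first, and the expectation of the second is charged to the tail of $X$ alone.

**Splitting the cost.** Fix $h\ge0$ and let $h'=hA/(A-1)$. Call a step $s$ *slow* if $M_s>h'$. Define
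$$\nu_s=\theta_s\Big(1-\frac h{M_s}\Big)\mathbf 1[s\text{ is slow}],\qquad\mu_t=\max_{s\le t}\nu_s,\qquad W_t=\min(h',\bar M_t).$$
We claim that for every $t<T$,
$$c_t\le W_tx_t+\mu_tg_t.\tag{9}$$
Let $s$ be a witness for $t$. The definition of $b_\pi$ gives both $\theta_sg_t\ge c_t$ and $M_sx_t\ge c_t$. If $s$ is not slow, then $W_t\ge M_s$ and (9) follows. If $s$ is slow, then
$$W_tx_t\ge hx_t\ge\frac h{M_s}\,c_t,\qquad\mu_tg_t\ge\nu_sg_t\ge\Big(1-\frac h{M_s}\Big)c_t,$$
and adding these gives (9).

**The first part.** Since $r_t\ge1$ for $t<T$, Lemma 10 applies with $\hat r_t=r_t$, $y_t=x_t$ and $B=q$. Here $W\le\min(h',\bar M)$. Also $(1+\ln q)h'\le Ah$, because $1+\ln q\le A-1$. Together with (8), this yields
$$\mathrm{CVaR}_\delta\Big(\sum_{t<T}W_tx_t\Big)\le Ah+\int_\delta^1\mathrm{CVaR}_v(X)\,\frac{dv}v.\tag{10}$$

**The second part.** Let $D=(X-h)_+$, and now take $B=qA$. The equation defining $A=A_2$ reads $A=\ln(AB)+2$. Let $H$ be the corresponding function from Lemma 9.

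For $u>0$, let $\sigma(u)$ be the first step with $\nu_s>u$. Suppose that $\sigma(u)=s<T$. Then $s$ is slow, so $1-h/M_s\ge1/A$, and hence $q\theta_s\le B\nu_s$. Applying (7) with $a=h+Bu$,
$$r_s\nu_s=M_s-h\le\mathbb E_s\min(D,Bu)+B\nu_s\,\mathbb P_s[D>Bu].$$
Dividing by $\nu_s$ and using $\nu_s>u$,
$$r_s\le\mathbb E_s\min(D/u,B)+B\,\mathbb P_s[D/u>B].$$
By Lemma 9, $r_s\le\mathbb E_sH(D/u)$. Since $r_T=0$, we obtain $\mathbb E\,r_{\sigma(u)}\le\mathbb EH(D/u)$.

Optional stopping gives $\mathbb E\sum_{\sigma(u)\le t<T}g_t=\mathbb E\,r_{\sigma(u)}$. Integrating over $u$ and substituting $z=D/u$,
$$\mathbb E\sum_{t<T}\mu_tg_t=\int_0^\infty\mathbb E\,r_{\sigma(u)}\,du\le\mathbb E\int_0^\infty H(D/u)\,du=A\,\mathbb ED.\tag{11}$$

**Combining the parts.** By (9), (10), (11) and the bound $\mathrm{CVaR}_\delta(Z)\le\mathbb EZ/\delta$,
$$\mathrm{CVaR}_\delta(C)\le A\Big(h+\frac{\mathbb E(X-h)_+}\delta\Big)+\int_\delta^1\mathrm{CVaR}_v(X)\,\frac{dv}v.$$
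Minimizing over $h$ proves (6). The first consequence holds because $\mathrm{CVaR}_v\le\mathrm{CVaR}_\delta$ for $v\ge\delta$. The second follows from the two parts of Lemma 11. ∎

### A.3 Proof of Theorem 2

Use the notation of Appendix A.2 with $\alpha_\pi$ in place of $b_\pi$. We now have $c_t\le M_tx_t$ at every step. The bounds $M_t\le\mathbb E_tX$ and (8) still hold, and $r_t$ is nonincreasing.

We divide each $x_t$ into a part that is accounted for by the decrease of $\ln r_t$, and a remainder. Set $z_0=0$, and for $t<T$ let
$$z_{t+1}=\min\big(z_t+x_t,\ \ln(q/r_t)\big),\qquad\zeta_t=z_{t+1}-z_t,\qquad y_t=x_t-\zeta_t.$$
All three are $\mathcal F_t$-measurable. Monotonicity of $r_t$ gives $z_t\le\ln(q/r_t)$ for $t<T$. Hence $\zeta_t,y_t\ge0$. Moreover $z_T\le\ln q$, and
$$C\le C'+C'',\qquad C'=\sum_{t<T}M_t\zeta_t,\qquad C''=\sum_{t<T}\bar M_ty_t.$$

**Bounding $C'$.** Let $\sigma(z)$ be the first step $t$ with $z_{t+1}>z$. This is a stopping time, and
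$$C'=\int_0^{z_T}M_{\sigma(z)}\,dz\le\int_0^{\ln q}\mathbb E[X\mid\mathcal F_{\sigma(z)}]\,dz.$$
It follows that
$$\mathrm{CVaR}_\delta(C')\le\ln q\cdot\mathrm{CVaR}_\delta(X),\qquad\|C'\|_p\le\ln q\cdot\|X\|_p.\tag{12}$$

**Bounding $C''$.** Let $\hat r_t=r_te^{z_t}/q\in[0,1]$. Whenever $y_t>0$, we have $\hat r_te^{\zeta_t}=1$. Since $e^\zeta(1-\zeta)\le1$,
$$\mathbb E_t\hat r_{t+1}=\hat r_te^{\zeta_t}(1-\zeta_t-y_t)\le\hat r_t-y_t.$$
Apply Lemma 10 with $B=1$, and then Lemma 11(b) with $A=0$. This gives
$$\mathrm{CVaR}_\delta(C'')\le\mathrm{CVaR}_\delta(\bar M)+\bar M^\sharp(\delta),\qquad\|C''\|_p\le p\|\bar M\|_p.\tag{13}$$

**Bounding $\bar M$.** The strong form of Lemma 8 gives $M_t\le a+M_t\mathbb P_t[X>a]$, that is, $\mathbb P_t[X>a]\ge1-a/M_t$. Apply this at the first step with $M_t>u$, taking $a=\lambda u$ for some $\lambda\in(0,1)$. We obtain
$$\mathbb P[\bar M>u]\le\frac{\mathbb P[X>\lambda u]}{1-\lambda}.$$

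With $\lambda=1/2$, the middle formula in (1) gives $\mathrm{CVaR}_\delta(\bar M)\le4\,\mathrm{CVaR}_\delta(X)$. Together with (8), (12) and (13), this proves (6) with $A=\ln q+4$. Its consequences follow as before.

With $\lambda=p/(p+1)$, integrating against $pu^{p-1}du$ gives $p\|\bar M\|_p\le(p+1)^{1+1/p}\|X\|_p$. Together with (12) and (13), this proves the additional bound. ∎

## Appendix B. Proofs for the maximal gain ratio

In this appendix costs are unit. Let
$$R_i=f_{\rm avg}(\pi^*)-f_{\rm avg}(\pi_i),\qquad d_i=R_{i-1}-R_i.$$
On average, $\pi_i$ makes one selection more than $\pi_{i-1}$, and each such selection has gain at least $\ell_i$. Therefore, as observed by Weitzman and Sabato,
$$d_i\ge\ell_i\ge u_i/\beta.\tag{14}$$

**Proof of Theorem 4.** By adaptive monotonicity, the union of the selections of $\pi^*$ and $\pi_i$ has expected utility at least $f_{\rm avg}(\pi^*)$. By (2), this exceeds $f_{\rm avg}(\pi_i)$ by at most $u_ic^*/\gamma$. Hence $R_i\le u_ic^*/\gamma$, and (14) gives $d_i\ge\ell_i\ge yR_i$. It follows that
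$$R_0\ge(1+y)^lR_l=\Big(1+y\sum_{j<l}(1+y)^j\Big)R_l.$$
Up to this point the argument is that of Weitzman and Sabato.

Now let $1\le i<l$. With positive probability, $\pi_{i+1}$ makes a selection in a state where $\pi_i$ stops. Thus $\ell_{i+1}\le u_i\le\beta\ell_i$. Consequently $d_i\ge\beta^{i-l}\ell_l\ge\beta^{i-l}yR_l$ for all $i\le l$, and summing gives
$$R_0\ge\Big(1+y\sum_{j<l}\beta^{-j}\Big)R_l.$$
One of the two displays is $R_0\ge(1+y\sum_{j<l}w^j)R_l$. The bound follows, since $R_0\le f_{\rm avg}(\pi^*)$ and $f_{\rm avg}(\pi)\ge f_{\rm avg}(\pi_l)$.

For equality, let $k=c^*$ and $y=1/(\beta k)$. Take a grid with $k$ rows and $l+1$ columns. Column $i\le l$ has weight $yw^{l-i}$, and the last column has weight $1$. The weight of each column is divided equally among its cells. The elements are the rows and the first $l$ columns, and $f$ is the covered weight, so $\gamma=1$. Let $\pi^*$ select the rows, and let $\pi$ select columns $1,\dots,l$ in order.

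After $i$ columns, a row has gain $(1+y\sum_{j<l-i}w^j)/k\le w^{l-i}/k$, with equality if $w=1+y$ or $i=l$. For $i<l$, the best column has gain $w^{l-i}/(k\beta w)\le w^{l-i}/k$, with equality if $w=1/\beta$. So the largest available gain is $w^{l-i}/k$, which strictly decreases in $i$.

Hence $\pi_i$ selects exactly the first $i$ columns, and $u_i=w^{l-i}/k=\beta\ell_i$. Thus $\beta_\pi=\beta$. Finally, $\pi$ leaves weight $1$ uncovered out of a total of $1+y\sum_{j<l}w^j$, which gives equality. ∎

**Proof of Theorem 5.** Scale so that $\eta=1$, and include the tie-breaking coins in $\mathcal F_0$. Let $\kappa=\beta/\gamma$. Take $H$ from Lemma 9 with $A=A_1$ and $B=q$, and put $\Gamma(z)=\mathbb EH(\kappa zC^*)$. Then
$$\int_0^\infty\Gamma(z)z^{-2}\,dz=\kappa A_1c^*.$$

We claim that
$$R_i\le\Gamma(z)\qquad\text{whenever }z>0\text{ and }z\ge d_i.\tag{15}$$
If $\pi_i$ stops at a step $t<T$, then $m_t\le u_i\le\beta z$ by (14). Lemma 8 with $a=q/(\kappa z)$, followed by Lemma 9, gives $r_t\le\mathbb E_tH(\kappa zC^*)$. If $\pi_i$ stops at $T$, the remaining utility is zero. Averaging proves (15).

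Let $J$ be the first index with $R_J\le1/n$, or $J=\lfloor c_{\rm avg}(\pi)\rfloor$ if there is none. In the first case, $\pi$ continues beyond $\pi_J$ with probability at most $R_J\le1/n$, and then makes at most $n$ selections. In both cases, therefore, $c_{\rm avg}(\pi)\le J+1$. We may assume $J\ge2$.

For $1\le i<J$ we have $R_i>1/n$. Since $\Gamma$ vanishes near zero, (15) implies $d_i>0$. Define
$$S(z)=\sum_{1\le i<J}d_i\,\mathbf 1[d_i\le z],\qquad\text{so that}\qquad\int_0^\infty S(z)z^{-2}\,dz=J-1.$$
If $S(z)>0$, let $i$ be the first index contributing to it. By (15),
$$S(z)\le d_i+R_i-R_{J-1}\le\Gamma(z)+\big(\min(z,q)-1/n\big)_+.$$
The final bound also holds when $S(z)=0$. Integrating against $z^{-2}dz$ gives $J-1\le\kappa A_1c^*+\ln(nq)$, and the theorem follows. ∎
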